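\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Spin}{Spin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\sq}{\mathbin{\square}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Optimal ranks of Cartesian products]
{Optimal ranks of Cartesian products in the Max-Cut semidefinite relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

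\begin{abstract}
If the Max-Cut semidefinite relaxations of two graphs have unique optima of ranks $r$ and $s$, we show that the optimal rank of their Cartesian product is the Hurwitz sums-of-squares number $r*s$. Optimal rank at most $r$ is preserved by products exactly when $r\in\{1,2,4,8\}$. For the powers of a graph with a unique optimum of rank $r$, the optimal rank is eventually equal to the number of squares needed to write $\det(I+Z)$, where $Z$ is a generic skew-symmetric $r\times r$ matrix. We determine this number for $r\le10$, and prove that it lies between $2^{r^{1/10}}$ and $2^{0.445r+7}$ for large $r$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Maximum cuts of two graphs combine into a maximum cut of their Cartesian product: one multiplies the signs. In the semidefinite relaxation the signs become unit vectors. How many dimensions does it take to multiply them? We show that for two factors this is exactly Hurwitz's problem on sums of squares. For the powers of one graph, the dimension stops growing, but it may first become superpolynomial in the dimension of the factor.

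Let $G$ be a graph with nonnegative edge weights $a_{ij}$. A \emph{representation} of $G$ assigns a unit vector $u_i$ to each vertex. The Goemans--Williamson relaxation \cite{GW95} maximizes
\[
 \frac14\sum_{ij\in E(G)}a_{ij}\|u_i-u_j\|^2
\]
over all representations. The \emph{optimal rank} $\rho(G)$ is the least dimension of an optimal representation. We say that $G$ has a \emph{unique optimum} if all its optimal representations have the same Gram matrix. Bhardwaj and Narayanan \cite{BN26} prove that every positive integer is the rank of the unique optimum of a connected unweighted graph. Their examples include the six-vertex wheel, of rank three, and the Kneser graph $K(r+1,2)$, of rank $r\ge4$.

The Cartesian product $G_1\sq\cdots\sq G_k$ has vertex set $\prod_tV(G_t)$. Fixing all coordinates but the $t$-th gives a \emph{fibre}, which carries a copy of $G_t$, and there are no other edges. Call a multilinear map $f:\R^{r_1}\times\cdots\times\R^{r_k}\to\R^N$ \emph{normed} if
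\[
 \|f(x_1,\ldots,x_k)\|=\|x_1\|\cdots\|x_k\|,
\]
and let $h(r_1,\ldots,r_k)$ be the least $N$ for which one exists. The number $h(r,s)$ is usually written $r*s$. Its determination is Hurwitz's problem, which is open in general \cite{Sha00}.

\begin{theorem}\label{thm:product}
If $\rho(G_t)=r_t$ for $1\le t\le k$, then
\[
 \max_t r_t\le\rho(G_1\sq\cdots\sq G_k)\le h(r_1,\ldots,r_k).
\]
The upper bound is attained whenever every $G_t$ has a unique optimum.
\end{theorem}

For two factors, the lower bound is also attained at every pair of ranks (Theorem~\ref{thm:absorb}). Hurwitz proved that $r*r=r$ exactly for $r=1,2,4,8$. Together with the graphs of \cite{BN26}, this gives the following.

\begin{corollary}\label{cor:1248}
The class of graphs with $\rho(G)\le r$ is closed under Cartesian products if and only if $r\in\{1,2,4,8\}$. The same holds within connected unweighted graphs.
\end{corollary}

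Thus the square of the wheel needs four dimensions, while the quaternions keep every power of the Petersen graph $K(5,2)$ at rank four. To describe powers in general, let $Z$ be a skew-symmetric $r\times r$ matrix of indeterminates. Let $\sigma(r)$ be the least number of real polynomials whose squares sum to $\det(I+Z)$.

\begin{theorem}\label{thm:limit}
If $G$ has a unique optimum of rank $r$, then $\rho(G^{\sq k})$ is nondecreasing in $k$ and equals $\sigma(r)$ for all sufficiently large $k$. Any product of graphs of optimal rank at most $r$ has optimal rank at most $\sigma(r)$.
\end{theorem}

The classical way to multiply arbitrarily many vectors is to let them act on a Clifford module. This takes $32$ dimensions when $r=10$, and at least $2^{r/2-1}$ in general. Fewer dimensions suffice.

\begin{theorem}\label{thm:upper}
For $r=1,\ldots,10$, the values of $\sigma(r)$ are $1,2,4,4,8,8,8,8,16,16$, and the limit in Theorem~\ref{thm:limit} is reached by $k=2$. For all sufficiently large $r$, we have $\sigma(r)\le2^{0.445r+7}$.
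\end{theorem}

These first values are all less than $2r$. Our main estimate shows that they are misleading.

\begin{theorem}\label{thm:lower}
For all sufficiently large $r$, we have $\sigma(r)\ge2^{r^{1/10}}$.
\end{theorem}

Tensor products give $\rho(G^{\sq k})\le r^k$. For large $r$, the powers of $K(r+1,2)$ therefore cannot reach their final rank before $k=r^{1/10}/\log_2r$.

Delorme and Poljak showed that a Cartesian product of graphs with exact relaxations has an exact relaxation; see \cite{DP93} and \cite[Table 1]{BGNP25}. This is the case $r=1$ of Corollary~\ref{cor:1248}. Ranks have also been studied under vertex sums \cite{HLW21} and lexicographic products \cite{BGNP25}. Sachdeva and Tulsiani \cite{ST11} lift semidefinite solutions to Cartesian powers in order to study integrality gaps. The number of squares needed for a multiquadratic form appears in circuit complexity \cite{HWY11,RZ26}. Those applications concern complex coefficients, whereas our lower bound relies on positivity.

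We prove Theorem~\ref{thm:product} in Section~\ref{sec:face}. In Section~\ref{sec:limit}, Ramsey's theorem turns normed maps with many arguments into a single map on the spin group. Section~\ref{sec:constructions} constructs such maps from spinors and binary codes. Section~\ref{sec:wedge} proves an estimate in the exterior algebra, which the final section uses to establish Theorem~\ref{thm:lower}.

\section{The optimal face of a product}\label{sec:face}

Optimality in a product can be checked on its fibres.

\begin{lemma}\label{lem:fibre}
A representation of $G_1\sq\cdots\sq G_k$ is optimal if and only if its restriction to each fibre is optimal.
\end{lemma}

\begin{proof}
The fibres partition the edges, so the objective is at most the sum of their optimal values. The tensor product of optimal representations of the factors attains this sum.
\end{proof}

Uniqueness enters through the extremality criterion for correlation matrices \cite{LT94}, which is also the main tool of \cite{BN26}.

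\begin{lemma}\label{lem:span}
Suppose that $G$ has a unique optimum, represented by vectors $u_i$ spanning $\R^r$. Then a quadratic form on $\R^r$ that vanishes at every $u_i$ is zero.
\end{lemma}

\begin{proof}
Let $M$ be the matrix of the form, and let $U$ have rows $u_i^\top$. For small $\varepsilon>0$, the matrices $U(I\pm\varepsilon M)U^\top$ are feasible and their average is optimal. Both are therefore optimal, so they coincide and $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Lemma~\ref{lem:fibre} gives the lower bound. Let $(u^t_i)$ be an optimal representation of $G_t$ in $\R^{r_t}$. If $f$ is normed, the vectors $f(u^1_{i_1},\ldots,u^k_{i_k})$ restrict on each fibre to an isometric copy of an optimal representation. This gives the upper bound.

Now suppose that all factors have unique optima, and let $w$ be an optimal representation of the product in $\R^N$. For each $t$, choose a basis of $\R^{r_t}$ among the $u^t_i$. There is a multilinear map $f$ satisfying
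\[
 f(u^1_{i_1},\ldots,u^k_{i_k})=w_{i_1\cdots i_k}
\]
whenever all arguments are basis vectors. On a fibre in direction $t$, uniqueness makes $w$ a linear function of $u^t_i$. The displayed identity therefore extends, one coordinate at a time, to all vertices.

The polynomial $\|f(x_1,\ldots,x_k)\|^2-\prod_t\|x_t\|^2$ is a quadratic form in each argument and vanishes at every $(u^1_{i_1},\ldots,u^k_{i_k})$. Applying Lemma~\ref{lem:span} to each argument in turn shows that it is zero. Hence $f$ is normed.
\end{proof}

The uniqueness hypothesis cannot be dropped. The next construction enforces linear relations by edge-disjoint cliques, as in \cite{Bha26}.

\begin{theorem}\label{thm:absorb}
For every $r$ there is a connected unweighted graph $G$ with $\rho(G)=r$ such that $\rho(G\sq H)=r$ whenever $\rho(H)\le r$.
\end{theorem}

\begin{proof}
Assume $r\ge2$. Rational matrices are dense in $O(r)$, so there are rational $O_1,\ldots,O_p\in O(r)$ such that any quadratic form vanishing at them vanishes on $O(r)$. Begin with $p$ disjoint edges, the $i$-th having ends labelled $O_i$ and $-O_i$. Choose finitely many zero-sum lists of labels that generate all linear relations among the $O_i$, including the list of all $2p$ labels. For each list, add a clique with those labels, and join each of its vertices to the original vertex with the opposite label.

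The resulting graph $G$ is connected, and its edges are partitioned into cliques on which the labels $O_v$ sum to zero. A clique $K$ contributes $\frac14(|K|^2-\|\sum_{v\in K}u_v\|^2)$. Thus $u_v=O_vz$ is optimal for every unit vector $z$. If $(w_j)$ is optimal for $H$ in $\R^r$, then $(O_vw_j)$ is optimal for $G\sq H$ by Lemma~\ref{lem:fibre}.

It remains to prove $\rho(G)\ge r$. Every optimal representation sums to zero on the cliques, so it has the form $u_v=\phi(O_v)$ with $\phi$ linear. The quadratic form $\|\phi(Y)\|^2-\|Y\|_F^2/r$ vanishes at the $O_i$, and hence on $O(r)$. Write
\[
 \phi^\top\phi=A\otimes I+I\otimes B+\sum_eA_e\otimes B_e,
\]
where $A,B$ are symmetric and, for each $e$, the matrices $A_e,B_e$ are both traceless symmetric or both skew-symmetric. These two spaces of matrices are nontrivial, inequivalent, absolutely irreducible representations of $O(r)$. Since $\|\phi\|$ is constant on $O(r)$, Schur orthogonality forces the last sum to vanish. The eigenvalues of $\phi^\top\phi$ are then the nonnegative numbers $\lambda_i(A)+\lambda_j(B)$. Their zeros form a proper rectangle in $[r]\times[r]$, possibly empty, so at least $r$ of them are positive.
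\end{proof}

\section{The limiting rank}\label{sec:limit}

Let $\Cl$ be the real Clifford algebra generated by $\R^r$ subject to $x^2=\|x\|^2$. The ordered products $e_A$, $A\subseteq[r]$, of the standard basis vectors form a basis, which we declare orthonormal. Those with $|A|$ even span the subalgebra $\Cl^0$. The products of an even number of unit vectors form the group $\Spin(r)$, which acts on $\R^r$ by conjugation as the double cover of $SO(r)$. Call a linear map $\phi:\Cl^0\to\R^N$ \emph{spherical} if $\|\phi(g)\|=1$ for all $g\in\Spin(r)$. The identity map is an example.

\begin{lemma}\label{lem:ramsey}
Normed maps $(\R^r)^k\to\R^N$ exist for every $k$ if and only if there is a spherical map into $\R^N$.
\end{lemma}

\begin{proof}
If $\phi$ is spherical, then $\phi((x_1e_r)\cdots(x_ke_r))$ is normed.

Conversely, let $f$ be normed with $k$ arguments. For a word $w=a_1\cdots a_m$ in the alphabet $[r-1]$ and a set $I=\{i_1<\cdots<i_m\}$, let $f(w,I)$ be the value of $f$ with $e_{a_j}$ in position $i_j$ and $e_r$ elsewhere. Fix $L$, and partition the unit sphere of $\R^N$ into finitely many cells of diameter at most $1/L$. For each $m\le L$, colour an $m$-set $I$ by the list of cells containing the vectors $f(w,I)$. When $k$ is large, Ramsey's theorem gives $L$ positions that are homogeneous for all these colourings. Fixing the other arguments at $e_r$ gives a normed map $f_L$ with $L$ arguments such that
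\[
 \|f_L(w,I)-f_L(w,I')\|\le1/L .
\]
Pass to a subsequence on which $f_L(w,[m])$ converges for every word $w$ of every length $m$. The limits define a linear map $\psi$ on the free algebra $\R\langle t_1,\ldots,t_{r-1}\rangle$. Put $\ell(x)=x_r+\sum_{a<r}x_at_a$. Multilinear expansion gives
\[
 \|\psi(\ell(x^1)\cdots\ell(x^m))\|
 =\lim_L\|f_L(x^1,\ldots,x^m,e_r,\ldots,e_r)\|=\prod_j\|x^j\|.
\]

Let $t=\ell(x)$ with $x\perp e_r$ a unit vector, and let $u,v$ be words. The vectors $\psi(uv)$ and $\psi(ut^2v)$ have length one, while their difference $\psi(u(1+t)(1-t)v)$ has length two. They are therefore opposite, and $\psi$ vanishes on the ideal generated by all such $t^2+1$. The quotient is $\Cl^0$ under $t_a\mapsto e_ae_r$, and $\ell(x)$ maps to $xe_r$. For unit vectors $x,y$ we have $xy=(xe_r)(y'e_r)$, where $y'=e_rye_r$ is a unit vector. Thus the induced map on $\Cl^0$ is spherical.
\end{proof}

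The next proof includes the known description of polynomials that are affine in rank-two skew-symmetric directions \cite{BDS15}.

\begin{lemma}\label{lem:det}
A spherical map into $\R^N$ exists if and only if $N\ge\sigma(r)$.
\end{lemma}

\begin{proof}
Put $g(Z)=\sum_{|A|\text{ even}}\Pf(Z_A)e_A$, the exterior exponential of $Z$. In an orthonormal basis $(b_i)$ that puts $Z$ in normal form,
\[
 g(Z)=\prod_j(1+\lambda_jb_{2j-1}b_{2j}),\qquad
 \det(I+Z)=\prod_j(1+\lambda_j^2).
\]
By the normal form of a rotation, the elements $\pm g(Z)/\sqrt{\det(I+Z)}$ form a dense subset of $\Spin(r)$. Hence $\phi$ is spherical exactly when $\|\phi(g(Z))\|^2=\det(I+Z)$. It suffices to show that a polynomial $p$ occurring in any sum-of-squares expression for $\det(I+Z)$ is a linear combination of the $\Pf(Z_A)$.

Along a line with direction $xy^\top-yx^\top$, the determinant has degree at most two, so $p$ is affine. With $\partial_{ba}=-\partial_{ab}$, this says that $(\sum_{a,b}x_ay_b\partial_{ab})^2p=0$. Equivalently,
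\[
 \partial_{ab}\partial_{cd}\,p=-\partial_{ad}\partial_{cb}\,p .
\]
The Taylor coefficient $\partial_{a_1b_1}\cdots\partial_{a_mb_m}p(0)$ thus changes sign under each transposition $a_i\leftrightarrow b_i$ or $b_i\leftrightarrow b_j$. It is alternating in all $2m$ indices, so the part of $p$ of degree $m$ is a combination of Pfaffians.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Restricting or fixing arguments shows that $h$ is nondecreasing in each argument and in the number of arguments. By Lemmas~\ref{lem:ramsey} and~\ref{lem:det}, the integers $h(r,\ldots,r)$ have the finite supremum $\sigma(r)$. Now apply Theorem~\ref{thm:product}.
\end{proof}

In particular, $\sigma(r)$ is nondecreasing in $r$.

\section{Spinors and codes}\label{sec:constructions}

It is classical that $10*10=16$ \cite{Sha00}. Cartan's pure spinors extend this formula to any number of factors.

\begin{lemma}\label{lem:ten}
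For every $k$ there is a normed map $(\R^{10})^k\to\R^{16}$.
\end{lemma}

\begin{proof}
Let $L_a$ be left multiplication by the octonion $a$. For $y=(t,a)\in\R^9$ and $x=(x_0,y)\in\R^{10}$, put
\[
 S(y)=\begin{pmatrix}tI&L_a\\L_a^\top&-tI\end{pmatrix},\qquad M(x)=x_0I+iS(y).
\]
Then $S(y)^2=\|y\|^2I$, so $M(x)$ is symmetric and $M(x)^*M(x)=\|x\|^2I$. Let $\mathcal L$ be the complex span of $I$ and the $S(y)$. The relation $S(y)S(z)+S(z)S(y)=2\langle y,z\rangle I$ gives $M(x)\mathcal LM(x)\subseteq\mathcal L$. Hence every $M(x)$ preserves the cone
\[
 \{v\in\C^{16}:v^\top Tv=0\text{ for all }T\in\mathcal L\}.
\]
This cone is defined by ten homogeneous equations, so it contains a unit vector $v_0$. Its members satisfy $v^\top v=0$, and therefore $\|\operatorname{Re}v\|^2=\|v\|^2/2$. The required map is $\sqrt2\operatorname{Re}(M(x_1)\cdots M(x_k)v_0)$.
\end{proof}

A binary linear code is \emph{doubly even} if all its weights are divisible by four. We use the projectors associated with such codes, familiar from Majorana fermion codes \cite{BTL10}.

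\begin{lemma}\label{lem:codes}
If doubly even codes $D_1,D_2\subseteq\mathbb F_2^r$ have no nonzero weight in common, then
\[
 \sigma(r)\le2^{r-1-\dim D_1-\dim D_2}.
\]
\end{lemma}

\begin{proof}
Identify words with subsets of $[r]$. The elements $e_A$, $A\in D_i$, commute, square to one and are fixed by reversal. The product of $(1+e_A)/2$ over a basis of $D_i$ is therefore a self-adjoint idempotent $p_i=|D_i|^{-1}\sum_{A\in D_i}\pm e_A$. The map $x\mapsto p_1xp_2$ is an orthogonal projection of $\Cl^0$. For $g\in\Spin(r)$,
\[
 \|p_1gp_2\|^2=\langle g^{-1}p_1g,p_2\rangle=\frac1{|D_1||D_2|},
\]
because conjugation by $g$ preserves the span of the $e_A$ of each size. Thus a multiple of this projection is spherical. Summing over $g=e_A$, $|A|$ even, shows that its rank is $2^{r-1}/(|D_1||D_2|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $r\le10$, the upper bounds come from the four normed division algebras and Lemma~\ref{lem:ten}. The matching lower bounds follow from the classical values $2*2=2$, $3*3=4$, $5*5=8$ and $9*9=16$ \cite{Sha00}.

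Let $r$ be a large multiple of eight. The binary entropy of $0.11$ is less than $1/2$, so there is a doubly even code $D_1$ of dimension $r/2$ and minimum weight greater than $0.11r$ \cite{MST72}. Let $D_2$ be the direct sum of $\lfloor0.11r/8\rfloor$ extended Hamming codes of length eight, padded with zeros. Its weights are at most $0.11r$, and its dimension is at least $0.055r-4$. Lemma~\ref{lem:codes} gives $\sigma(r)\le2^{0.445r+3}$. For other large $r$, round up to a multiple of eight.
\end{proof}

\begin{remark}
The extended Golay code and the simplex code of length seven give $\sigma(24)\le256$. The smallest Clifford module in this case has dimension $2048$.
\end{remark}

\section{Wedge powers}\label{sec:wedge}

The lower bound needs the following principle: an even form whose powers are nearly as large as possible must correlate with a product of two-forms. From now on, $C$ denotes an absolute constant that may change from line to line.

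We work in the complex exterior algebra on $\theta_1,\ldots,\theta_{2r}$, with orthonormal basis $\theta_S$, and write products by juxtaposition. Let $L_B$ be left multiplication by $B$, and put $\iota_S=L_{\theta_S}^*$. The operator $\sum_a\theta_a\iota_a$ multiplies a homogeneous form by its degree. By Cauchy--Schwarz,
\begin{equation}\label{eq:euler}
 \Bigl\|\sum_a\theta_aK_a\Bigr\|^2\le D\sum_a\|K_a\|^2
 \quad\text{if }\deg\sum_a\theta_aK_a\le D.
\end{equation}
A two-form satisfies $x=\frac12\sum_a\theta_a\iota_ax$, and a one-form satisfies $\|L_y\|_\op=\|y\|$. Induction using \eqref{eq:euler} therefore gives Yang's bound \cite{Yan62} for two-forms of norm at most one:
\begin{equation}\label{eq:yang}
 \|x_1\cdots x_g\|^2\le g!.
\end{equation}

The next lemma bounds an odd operator by its anticommutator, an idea used for reduced density matrices in \cite{Chr24}.

\begin{lemma}\label{lem:pointwise}
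Let $P=\sum_mP_m$, where $P_m$ has degree $2m$. Put $\partial_\varnothing P=\sqrt2P_0$, and for nonempty $S$ of even size put $\partial_SP=\sqrt{r|S|}\sum_{m\ge1}m^{-1}\iota_SP_m$. Then every form $K$ satisfies
\[
 \|PK\|^2\le\sum_{|S|\text{ even}}\|(\partial_SP)K\|^2 .
\]
\end{lemma}

\begin{proof}
For odd forms $B,B'$ we have
\[
 L_BL_{B'}^*=\sum_S(-1)^{|S|+1}L_{\iota_SB'}^*L_{\iota_SB}.
\]
It suffices to check this for $B=\theta_A\theta_U$ and $B'=\theta_A\theta_{U'}$ with $A,U,U'$ disjoint. In that case it follows by expanding $L_{\theta_A}L_{\theta_A}^*=\prod_{a\in A}(1-L_{\theta_a}^*L_{\theta_a})$ and using $|U|\equiv|U'|\equiv|A|+1\pmod2$. Since $L_BL_B^*\succeq0$, we obtain
\[
 \|BK\|^2\le\sum_{|S|\text{ odd}}\|(\iota_SB)K\|^2 .
\]
Now $P-P_0=\sum_a\theta_a\iota_aQ$, where $Q=\sum_{m\ge1}P_m/(2m)$. Apply \eqref{eq:euler} with $D=2r$, followed by the last inequality with $B=\iota_aQ$. This gives
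\[
 \|(P-P_0)K\|^2\le2r\sum_{|S|\text{ even}}|S|\,\|(\iota_SQ)K\|^2 .
\]
Finally, $\|PK\|^2\le2\|P_0K\|^2+2\|(P-P_0)K\|^2$.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $1\le k\le r^{1/5}$ and $n\ge\sqrt r$ be integers, and let $\eta>0$. Suppose that $P=\sum_{m\le k}P_m$, where $P_m$ has degree $2m$ and
\[
 \|P_m\|\le\sqrt{m!}\,r^{-m/2},\qquad
 |\langle x_1\cdots x_m,P_m\rangle|\le\eta\,m!\,r^{-m/2}
\]
for all unit two-forms $x_1,\ldots,x_m$. Then $\|P^n\|^{1/n}\le C^k\eta^{1/41}$.
\end{lemma}

\begin{proof}
Even forms commute, so Lemma~\ref{lem:pointwise} can be applied to each of the $n$ factors. If $\xi$ is a standard complex Gaussian vector and $\partial_\xi=\sum_S\xi_S\partial_S$, this gives
\[
 \|P^n\|^2\le\sum_{S_1,\ldots,S_n}\|(\partial_{S_1}P)\cdots(\partial_{S_n}P)\|^2
 =\frac1{n!}\E\|(\partial_\xi P)^n\|^2 .
\]
After $k$ repetitions with independent Gaussian vectors, only a scalar remains. Hence
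\[
 \|P^n\|^{1/n}\le(e/n)^{k/2}\,\|\partial_{\xi_k}\cdots\partial_{\xi_1}P\|_{L^{2n}}.
\]
Split this multilinear form according to the sizes of the sets $S$ in its $k$ slots. There are at most $2^k$ nonzero pieces. Each piece $T$ has sizes $(2b_1,\ldots,2b_\ell,0,\ldots,0)$, where $b_t\ge1$ and $m=\sum_tb_t\le k$. It is a full contraction of $P_m$, multiplied by a coefficient $\beta$. The denominators in $\beta$ are $\ell$ distinct members of $[m]$, so
\begin{equation}\label{eq:beta}
 \beta\,m!\,r^{-m/2}\le C^k(m/\sqrt r)^{m-\ell}.
\end{equation}

For a seminorm $p$, Gaussian concentration \cite[Theorem 5.2.2]{Ver18} gives
$\|p(\xi)\|_{L^{2n}}\le\|p(\xi)\|_{L^2}+C\sqrt n\sup_{\|x\|\le1}p(x)$.
Apply this to one slot at a time and move the suprema inside the expectations. The result is the standard chaos estimate (compare \cite{AG93})
\[
 n^{-k/2}\|T\|_{L^{2n}}\le C^k\max_{I\subseteq[k]}M_I,\qquad
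 M_I=n^{-|I|/2}\Bigl\|\sup_{\|x_t\|\le1,\ t\notin I}|T(\xi_I,x_{I^c})|\Bigr\|_{L^2}.
\]

Call a slot \emph{good} if it has size two and is not in $I$. Let $g$ be the number of good slots, and write $i=m-g=i_1+i_2$. Here $i_1$ counts the slots of size two in $I$, and $2i_2$ is the total size of the larger slots. Thus $m-\ell\ge i_2/2$.

Contracting a slot of size $2b$ multiplies the norm by at most $(2m)^b$. This holds for a unit vector, and in mean square for a Gaussian vector. Use this for the slots that are not good, and use \eqref{eq:yang} for the good ones. Since $m!/g!\ge(m/e)^i$, the first hypothesis and \eqref{eq:beta} give
\[
 M_I\le C^kn^{-i_1/2}\Bigl(\frac m{\sqrt r}\Bigr)^{i_2/2}(2m)^i\sqrt{\frac{g!}{m!}}
 \le C^k\Bigl(\frac mn\Bigr)^{i_1/2}\Bigl(\frac{m^2}{\sqrt r}\Bigr)^{i_2/2}
 \le C^kr^{-i/20}.
\]
Alternatively, expand the slots that are not good in coordinates. There are at most $(2r)^{2i}$ terms, and each even $\theta_S$ is a product of unit two-forms. The second hypothesis gives $M_I\le C^kr^{2i}\eta$. The geometric mean of these bounds, with weights $40/41$ and $1/41$, proves the lemma.
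\end{proof}

\section{Large rank}\label{sec:lower}

We associate a positive semidefinite matrix to a spherical map and convolve it repeatedly with itself. If the matrix has small rank, the convolution retains a large eigenvalue. On the other hand, the spherical condition and Lemma~\ref{lem:powers} force all its eigenvalues to be small. The convolution is the fermionic one of \cite{Hud73,LB24}. The third step uses the octahedral symmetry behind Gleason's theorem \cite{Gle71}, applied to quantum weight enumerators \cite{SL97}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $r$ is large and that $\phi:\Cl^0\to\R^N$ is spherical, with $N\le2^{r^{1/10}}$.

\smallskip
\noindent\emph{1. The matrix of a spherical map.}
On $\mathcal H=\Cl\otimes\C$, let $Je_A=(-1)^{|A|}e_A$, and define
\[
 \gamma_ax=e_ax,\qquad\gamma_{r+a}x=i(Jx)e_a\qquad(1\le a\le r).
\]
These are anticommuting Hermitian involutions, and they anticommute with $J$. We call the first $r$ \emph{left} and the others \emph{right}. The left ones are symmetric and the right ones are skew-symmetric. Their ordered products $\gamma_S$ form an orthogonal basis of the operators on $\mathcal H$. Write
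\[
 X=2^{-r}\sum_SX_S\gamma_S,\qquad X_S=\tr(\gamma_S^*X).
\]
A set $S$ has \emph{type} $(j,j')$ if it contains $j$ left and $j'$ right indices. Put
\[
 \widehat X(s,t)=\sum_Ss^jt^{j'}X_S\theta_S,\qquad \widehat X(s)=\widehat X(s,s).
\]
We call $\widehat X=\widehat X(1)$ the \emph{symbol} of $X$, and write $X[s,t]$ for the operator with symbol $\widehat X(s,t)$. Note that $\|X\|_\op\le\|\widehat X\|$. A \emph{state} will mean a positive semidefinite operator of trace one that commutes with $J$. Its symbol is even.

Let $\Omega=2^{1-r}\phi^\top\phi$, extended by zero on the odd part of $\Cl$. It is a real state of rank at most $N$, and its diagonal is constant on the even sets. We claim that
\begin{equation}\label{eq:balanced}
 \Omega_S=0\quad\text{whenever $S$ has type $(j,j)$ with $0<j<r$.}
\end{equation}
Indeed, $i\gamma_a\gamma_{r+a}$ is diagonal, with entry $1$ at $e_A$ if $a\in A$ and $-1$ otherwise. A product of $j$ distinct such operators therefore has mean zero under $\Omega$ when $0<j<r$. Replacing $\phi(x)$ by the spherical map $\phi(gx)$, $g\in\Spin(r)$, applies an arbitrary rotation to the left generators and fixes the right ones. This proves \eqref{eq:balanced}. Also $|\Omega_{[2r]}|=1$, since $\gamma_{[2r]}$ is a unimodular multiple of $J$.

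\smallskip
\noindent\emph{2. Convolution.}
On $\mathcal H\otimes\mathcal H$, write $\gamma_a$ for $\gamma_a\otimes I$ and put $\gamma_a'=J\otimes\gamma_a$. Let $\alpha_a=\alpha$ for left indices and $\alpha_a=\alpha'$ for right indices. The unitary operator
\[
 R=\prod_{a=1}^{2r}\Bigl(\cos\frac{\alpha_a}2+\sin\frac{\alpha_a}2\,\gamma_a\gamma_a'\Bigr)
\]
satisfies $R^*\gamma_aR=\cos\alpha_a\,\gamma_a+\sin\alpha_a\,\gamma_a'$. For a state $Y$, define $X\boxplus Y=\tr_2(R(X\otimes Y)R^*)$, where $\tr_2$ is the partial trace. Expanding $R^*\gamma_SR$ gives
\[
 \widehat{X\boxplus Y}=\widehat X(\cos\alpha,\cos\alpha')\,\widehat Y(\sin\alpha,\sin\alpha').
\]
By iteration, if the $X_i$ are states and $s_i,t_i\ge0$ satisfy $\sum s_i^2=\sum t_i^2=1$, then $\prod_i\widehat X_i(s_i,t_i)$ is the symbol of a state. The state $2^{-r}I$ has symbol $1$, so $Y[s,t]$ is a state for $s,t\in[0,1]$.

Expanding $R$, and using $\prod_{a\in S}\gamma_a\gamma_a'=\gamma_S(\gamma'_S)^*$, also gives
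\begin{equation}\label{eq:T}
 \tr_2(R(I\otimes Y))=\frac{2^r\,Y[s,t]}{(1+s^2)^{r/2}(1+t^2)^{r/2}},
 \qquad s=\tan\frac\alpha2,\quad t=\tan\frac{\alpha'}2 .
\end{equation}
The left side is a contraction. Every state therefore satisfies
\begin{equation}\label{eq:noise}
 \|Y[s,t]\|_\op\le\Bigl(\frac{1+s^2}2\Bigr)^{r/2}\Bigl(\frac{1+t^2}2\Bigr)^{r/2}.
\end{equation}

We record two consequences. Bounding $\tr(\Omega\,\Omega[t,t])$ with $t^2=m/r$ gives
\begin{equation}\label{eq:level}
 \sum_{|S|=2m}|\Omega_S|^2\le(er/m)^m\qquad(1\le m\le r).
\end{equation}
Next take $\sin\alpha=\sin\alpha'=c\le1/2$. The map $\Phi(X)=X\boxplus\Omega$ is completely positive and preserves trace, and $\|\Phi(I)\|_\op\le(1+c^2)^r$ by \eqref{eq:noise}. The Schwarz inequality $\Phi(X)^*\Phi(X)\preceq\|\Phi(I)\|_\op\Phi(X^*X)$ then gives, for every form $K$,
\begin{equation}\label{eq:mult}
 \|K\,\widehat\Omega(c)\|\le(1+c^2)^{r/2}(1-c^2)^{-r}\|K\|\le e^{2rc^2}\|K\|.
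\end{equation}
The same bound holds for the component of $\widehat\Omega(c)$ of any one type. To see this, average over the unitary automorphisms that multiply the left and right $\theta_a$ by two phases.

\smallskip
\noindent\emph{3. Small rank gives a large eigenvalue.}
For a state $X$, define a function on the Riemann sphere by
\[
 E_X(z)=(1+|z|^2)^{-r}\sum_S|X_S|^2z^j\bar z^{j'},
\]
where $(j,j')$ is the type of $S$. For even $T$ we have $\gamma_S\gamma_T\gamma_S^*=(-1)^{|S\cap T|}\gamma_T$. Summing over $S$ gives the MacWilliams identity
\begin{equation}\label{eq:macw}
 E_X\Bigl(\frac{1-z}{1+z}\Bigr)=(1+|z|^2)^{-r}\sum_S\tr(X\gamma_SX\gamma_S^*)\,z^j\bar z^{j'}.
\end{equation}
We use the same notation for scalar multiples of states.

Let $v$ be a centered real Gaussian vector with covariance $\Omega$, and put $E=\E\,E_{vv^*}$. By \eqref{eq:macw}, $E$ is invariant under $z\mapsto(1-z)/(1+z)$. The number $\langle v,\gamma_Sv\rangle$ vanishes unless $|S|$ is even and $\gamma_S$ is symmetric, that is, unless $j\equiv j'\pmod4$. Hence $E$ is also invariant under $z\mapsto iz$. These two rotations generate a group that is transitive on the six points $0,\infty,\pm1,\pm i$.

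Let $\mu$ be the uniform measure on the sphere with total mass $r+1$. Terms with $j\ne j'$ integrate to zero on every disk about $0$, and $\int|z|^{2j}(1+|z|^2)^{-r}d\mu=\binom rj^{-1}$. Thus $\int E_\Omega\,d\mu=2$ by \eqref{eq:balanced}. When $j=j'$,
\[
 \E|\langle v,\gamma_Sv\rangle|^2=|\Omega_S|^2+2\tr(\Omega\gamma_S\Omega\gamma_S^*).
\]
Identity \eqref{eq:macw} and rotation invariance now give $\int E\,d\mu=6$.

The open caps of angular radius $\pi/4$ about the six points are disjoint. On the cap about $0$, every term has a nonnegative integral, and the term $S=\varnothing$ alone contributes
\[
 (1+2\tr\Omega^2)\Bigl(1-\cos^{2r+2}\frac\pi8\Bigr)\ge1+\frac1N .
\]
Here we used $\tr\Omega^2\ge1/N$ and $N\le2^{r^{1/10}}$. Hence $|E(z)|\ge6/(N(r+1))$ at some point outside the caps. Every point of the sphere is within angle $\arccos(1/\sqrt3)$ of one of the six points, and by symmetry we may take the nearest one to be $0$. Since $E(|z|)\ge|E(z)|$, we obtain
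\[
 E(t)\ge\frac6{N(r+1)},\qquad t=\tan\frac\alpha2,\qquad p:=\cos^2\alpha\in\Bigl[\frac13,\frac12\Bigr].
\]
Write $v=2^{(1-r)/2}\phi^\top\xi$, where $\xi$ is standard Gaussian in $\R^N$. Then $vv^*\preceq\|\xi\|^2\Omega$ and $\E\|\xi\|^4\le3N^2$. Put $\delta=1/(rN^3)$. Some value $w$ of $v/\|\xi\|$ satisfies $ww^*\preceq\Omega$ and $E_{ww^*}(t)\ge\delta$. By \eqref{eq:noise}, $E_{ww^*}(t)\le\|w\|^4\le1$. The unit vector $v_0=w/\|w\|$ therefore satisfies
\[
 \Omega\succeq\delta v_0v_0^*,\qquad E_{v_0v_0^*}(t)\ge\delta .
\]

From now on, $\boxplus$ uses this angle $\alpha$ on both sides. Suppose that an even unit vector $v$ has $E_{vv^*}(t)\ge\delta$. Let $T\succeq0$ be the operator \eqref{eq:T} for $Y=vv^*$, and put $v'=Tv/\|Tv\|$. We have $\langle v,Tv\rangle=E_{vv^*}(t)$ and $Tv=(I\otimes v^*)R(v\otimes v)$. Hence
\[
 vv^*\boxplus vv^*\succeq(Tv)(Tv)^*\succeq\delta^2v'v'^* .
\]
Cauchy--Schwarz, applied to the coefficients, gives
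\[
 E_{v'v'^*}(t)\,E_{vv^*}(t)\ge\langle v',Tv'\rangle^2
 =\Bigl(\frac{\langle v,T^3v\rangle}{\langle v,T^2v\rangle}\Bigr)^2\ge\langle v,Tv\rangle^2 .
\]
Thus $E_{v'v'^*}(t)\ge\delta$, and the step can be repeated. Define $\Omega^{(0)}=\Omega$ and $\Omega^{(l+1)}=\Omega^{(l)}\boxplus\Omega^{(l)}$. Induction gives $\|\Omega^{(l)}\|_\op\ge\delta^{3\cdot2^l-2}$. Fixing $l=\lfloor\frac89\log_2r\rfloor$, we conclude that
\begin{equation}\label{eq:big}
 \|\Omega^{(l)}\|_\op\ge\exp(-Cr^{0.99}).
\end{equation}

\smallskip
\noindent\emph{4. Correlations with products of two-forms.}
Let $\widehat\Omega_{jj'}$ be the component of $\widehat\Omega$ of type $(j,j')$. Suppose that $j+j'=2m$ with $m\le r^{1/5}$, and put $q=\lfloor\min(j,j')/20\rfloor$. We claim that all unit two-forms $x_1,\ldots,x_m$ satisfy
\begin{equation}\label{eq:corr}
 |\langle x_1\cdots x_m,\widehat\Omega_{jj'}\rangle|\le(Cr)^{m/2}r^{-q/10}.
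\end{equation}

At a cost of $C^m$, taking real and imaginary parts and polarizing reduces the claim to the case where all $x_i$ equal one real unit form $x$. Write $x=x_L+x_M+x_R$, with parts of types $(2,0)$, $(1,1)$ and $(0,2)$. Put $\Gamma(K)=\sum_SK_S\gamma_S$ for a form $K=\sum_SK_S\theta_S$. At a further cost of $3^m$, it suffices to bound $|\tr(\Omega\,\Gamma(K))|$ for
\[
 K=x_L^a\,x_M^b\,x_R^{a'},\qquad2a+b=j,\quad2a'+b=j'.
\]
Either $b\ge10q$, or both $a$ and $a'$ are at least $5q$.

We first show that, for $1\le u\le m$,
\begin{equation}\label{eq:moments}
 \|\Omega^{1/2}\Gamma(x_M)^u\|_F\le u^{u/2},\qquad
 \|\Omega^{1/2}(\Gamma(x_L)\Gamma(x_R))^u\|_F\le(ur)^{u/2}.
\end{equation}
Condition \eqref{eq:balanced} is preserved by separate orthogonal changes of the left and right generators. The singular value decomposition thus gives $i\Gamma(x_M)=\sum_a\lambda_az_a$, where $\sum_a\lambda_a^2\le1$ and the $z_a$ are commuting involutions of type $(1,1)$ with disjoint supports. By \eqref{eq:balanced}, their moments under $\Omega$ up to order $2u$ are those of independent signs. Khintchine's inequality gives the first bound. Likewise, normal forms for $x_L$ and $x_R$ give
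\[
 -\Gamma(x_L)\Gamma(x_R)=\Bigl(\sum_a\lambda_az_a\Bigr)\Bigl(\sum_a\lambda_a'z_a'\Bigr)
 =\sum_e\sum_a\lambda_a\lambda'_{a+e}\,z_az'_{a+e}.
\]
Now $z_a$ and $z'_a$ have types $(2,0)$ and $(0,2)$, and indices are taken modulo $\lfloor r/2\rfloor$. For each fixed $e$, the products $z_az'_{a+e}$ again have the moments of independent signs up to order $2u$. The $L^{2u}$ norm of the sum is therefore at most $\sqrt u\sum_e(\sum_a\lambda_a^2\lambda_{a+e}'^2)^{1/2}\le\sqrt{ur}$. This proves \eqref{eq:moments}.

Next we convert wedge products into operator products. A \emph{monomial} will mean a product of real two-forms of norm at most one. For such a two-form $y$ and a monomial $K'$ with fewer than $m$ factors, Clifford multiplication gives
\begin{equation}\label{eq:peel}
 \Gamma(yK')=\Gamma(y)\Gamma(K')+\Gamma(K''),
\end{equation}
where $K''$ collects the single and double contractions. View two-forms as skew-symmetric matrices. Up to sign, each term of $K''$ replaces one factor $z$ by $yz-zy$ or by $\langle y,z\rangle$, or replaces two factors $z,z'$ by $zyz'+z'yz$. Thus $K''$ is a combination of monomials with absolute coefficients summing to at most $m^2$. Each is no longer than $K'$ and retains all but at most two of its factors. Since $\|\Gamma(y)\|_\op\le\sqrt r$ and $m^2\le\sqrt r$, induction shows that $\Gamma$ maps a monomial of length $g\le m$ to an operator of norm at most $(2\sqrt r)^g$.

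If $b\ge10q$, apply \eqref{eq:peel} $q$ times, each time extracting an unaltered copy of $x_M$ from every monomial. Each application removes or alters at most three copies. Cauchy--Schwarz and \eqref{eq:moments} give
\[
 |\tr(\Omega\,\Gamma(K))|\le\sum_{u\le q}\binom qu\,m^{2u}\,m^{2(q-u)}(2\sqrt r)^{m-q}
 =(2\sqrt r)^m\Bigl(\frac{m^2}{\sqrt r}\Bigr)^q .
\]
If $a,a'\ge5q$, extract $x_L$ in $q$ steps and then $x_R$ in $q$ steps. The operators $\Gamma(x_L)$ and $\Gamma(x_R)$ commute, so for $u\le u'\le q$,
\[
 m^{2(2q-u-u')}\|\Omega^{1/2}\Gamma(x_L)^u\Gamma(x_R)^{u'}\|_F
 \le m^{2(2q-u')}r^{u'/2}\le m^{2q}r^{q/2}.
\]
The case $u'\le u$ is symmetric. The total is at most $4^qm^{2q}r^{q/2}(2\sqrt r)^{m-2q}$, which is the same bound as before. Since $m^2/\sqrt r\le r^{-1/10}$, this proves \eqref{eq:corr}.

\smallskip
\noindent\emph{5. The convolution has only small eigenvalues.}
The symbol of $\Omega^{(l)}$ is a product of $2^l$ factors $\widehat\Omega(c_i)$, with $\sum c_i^2=1$ and all $c_i\le1/2$. Put $a=\lfloor pl\rfloor$, and distinguish $n=\binom la$ factors with weight $c$ given by $c^2=p^a(1-p)^{l-a}$. Stirling's formula gives
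\[
 r^{0.81}\le n\le r^{8/9},\qquad\kappa:=nc^2\asymp(\log r)^{-1/2}.
\]
Set $d=\lfloor rc^2/200\rfloor$ and $k=\lceil4r/n\rceil$. Then $d\to\infty$ and $d\le rc^2\le k\le r^{1/5}$.

Lagrange interpolation at the points $s_i=i/(2d)$, $0\le i\le d$, gives numbers $\nu_i$ with
\[
 \lambda(j):=\sum_i\nu_is_i^j=1\quad(0\le j\le d),\qquad
 \sum_i|\nu_i|\le\sum_i\frac{(2d)^d}{i!(d-i)!}\le11^d .
\]
Define $\Theta$ by $\Theta_S=(1-\lambda(j))(1-\lambda(j'))\Omega_S$. Only types with $j,j'>d$ occur in $\Theta$. Both $\Theta$ and $\Omega-\Theta$ are combinations of states $\Omega[s,t]$, with absolute coefficients summing to at most $(1+11^d)^2\le e^{5d}$. In the combination for $\Omega-\Theta$, every state has $\min(s,t)\le1/2$. Substitute $\Omega=\Theta+(\Omega-\Theta)$ in the $n$ distinguished factors and expand.

Consider first the terms with at least $n/2$ factors $\Omega-\Theta$, and expand all their factors into states. In each resulting product, at least $n/4$ distinguished factors have their weight on the same side reduced by at least half. By Step~2, the product is the symbol of $Y[s,t]$ for a state $Y$, with $s,t\le1$ and $\min(s^2,t^2)\le1-3\kappa/16$. By \eqref{eq:noise}, these terms have total operator norm at most
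\[
 2^ne^{5dn}e^{-3\kappa r/64}\le e^{-\kappa r/50}.
\]

Each remaining term has more than $n/2$ factors $\Theta$. Write $\widehat\Theta(c)=P+P'$, where $P$ is the part of degree at most $2k$. A product with at least $n/4$ factors $P'$ has degree greater than $2r$ and vanishes. Every surviving product thus contains $P^{n'}$, where $n'=\lceil n/4\rceil$. Put $\eta=r^{-\lfloor d/20\rfloor/10}$. By \eqref{eq:level} and \eqref{eq:corr}, the part $P_m$ of degree $2m$ satisfies
\[
\begin{aligned}
 \|P_m\|&\le e^{5d}c^{2m}(er/m)^{m/2}\le C^k\sqrt{m!}\,r^{-m/2},\\
 |\langle x_1\cdots x_m,P_m\rangle|&\le(2k+1)e^{5d}c^{2m}(Cr)^{m/2}\eta\le C^k\eta\,m!\,r^{-m/2}.
\end{aligned}
\]
In both lines we used $(rc^2)^m\le e^km!$. Lemma~\ref{lem:powers}, applied to $P/C^k$, gives
\[
 \|P^{n'}\|\le(C^k\eta^{1/41})^{n'}\le\exp(Cr-c_0\kappa r\log r)
\]
for an absolute constant $c_0>0$. By \eqref{eq:mult} and its version for single types, multiplying by the other factors and summing over the at most $3^n$ products costs at most
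\[
 \bigl(3(r+1)^2e^{5d}\bigr)^ne^{2r}\le e^{Cr}.
\]
Since $\kappa\log r\to\infty$, these terms have total operator norm at most $e^{-r}$.

\smallskip
\noindent\emph{Comparing the two bounds.}
Step~5 gives $\|\Omega^{(l)}\|_\op\le2e^{-\kappa r/50}$, where $\kappa\asymp(\log r)^{-1/2}$. This contradicts \eqref{eq:big} for large $r$. Hence no spherical map has $N\le2^{r^{1/10}}$, and Lemma~\ref{lem:det} completes the proof.
\end{proof}

We have not determined $\sigma(r)$ for any $r\ge11$, and Lemma~\ref{lem:ramsey} gives no explicit bound on the number of factors needed to reach it. The exponent $1/10$ reflects the restriction to small degrees in Lemma~\ref{lem:powers} and Step~4. The comparison of integrals in Step~3 remains valid when $N$ is a small exponential in $r$, which suggests the following.

\begin{conjecture}
There is an absolute constant $c>0$ such that $\sigma(r)\ge2^{cr}$ for all $r\ge2$.
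\end{conjecture}

\begin{thebibliography}{99}

\bibitem{AG93} M.~A. Arcones and E.~Gin\'e, \emph{On decoupling, series expansions, and tail behavior of chaos processes}, J. Theoret. Probab. \textbf{6} (1993).

\bibitem{BDS15} S.~Bandyopadhyay, B.~Dacorogna, and S.~Sil, \emph{Calculus of variations with differential forms}, J. Eur. Math. Soc. \textbf{17} (2015).

\bibitem{Bha26} A.~Bhardwaj, \emph{The complexity of recognizing SDP exactness for the maximum cut problem}, arXiv:2609.03508.

\bibitem{BGNP25} A.~Bhardwaj, H.~Gogoi, V.~Narayanan, and A.~Pathapati, \emph{On exactness of SDP relaxation for the maximum cut problem}, arXiv:2505.05200.

\bibitem{BN26} A.~Bhardwaj and V.~Narayanan, \emph{Optimal solution ranks in the Max-Cut semidefinite relaxation}, arXiv:2610.34324.

\bibitem{BTL10} S.~Bravyi, B.~M. Terhal, and B.~Leemhuis, \emph{Majorana fermion codes}, New J. Phys. \textbf{12} (2010).

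\bibitem{Chr24} M.~R. Christiansen, \emph{Hilbert--Schmidt estimates for fermionic 2-body operators}, Comm. Math. Phys. \textbf{405} (2024).

\bibitem{DP93} C.~Delorme and S.~Poljak, \emph{Combinatorial properties and the complexity of a max-cut approximation}, European J. Combin. \textbf{14} (1993).

\bibitem{Gle71} A.~M. Gleason, \emph{Weight polynomials of self-dual codes and the MacWilliams identities}, Actes du Congr\`es International des Math\'ematiciens (Nice, 1970), vol.~3, 1971.

\bibitem{GW95} M.~X. Goemans and D.~P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM \textbf{42} (1995).

\bibitem{HLW21} D.~Hong, H.~Lee, and A.~Wei, \emph{Optimal solutions and ranks in the max-cut SDP}, arXiv:2109.02238.

\bibitem{HWY11} P.~Hrube\v{s}, A.~Wigderson, and A.~Yehudayoff, \emph{Non-commutative circuits and the sum-of-squares problem}, J. Amer. Math. Soc. \textbf{24} (2011).

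\bibitem{Hud73} R.~L. Hudson, \emph{A quantum-mechanical central limit theorem for anti-commuting observables}, J. Appl. Probab. \textbf{10} (1973).

\bibitem{LT94} C.-K. Li and B.-S. Tam, \emph{A note on extreme correlation matrices}, SIAM J. Matrix Anal. Appl. \textbf{15} (1994).

\bibitem{LB24} X.~Lyu and K.~Bu, \emph{Fermionic Gaussian testing and non-Gaussian measures via convolution}, preprint, 2024.

\bibitem{MST72} F.~J. MacWilliams, N.~J.~A. Sloane, and J.~G. Thompson, \emph{Good self dual codes exist}, Discrete Math. \textbf{3} (1972).

\bibitem{RZ26} B.~Rossman and D.~Zhu, \emph{Multi-quadratic sum-of-squares lower bounds imply $\mathrm{VNC}^1\ne\mathrm{VNP}$}, ITCS 2026.

\bibitem{ST11} S.~Sachdeva and M.~Tulsiani, \emph{Cuts in Cartesian products of graphs}, arXiv:1105.3383.

\bibitem{Sha00} D.~B. Shapiro, \emph{Compositions of quadratic forms}, de Gruyter, 2000.

\bibitem{SL97} P.~Shor and R.~Laflamme, \emph{Quantum analog of the MacWilliams identities for classical coding theory}, Phys. Rev. Lett. \textbf{78} (1997).

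\bibitem{Ver18} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem{Yan62} C.~N. Yang, \emph{Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors}, Rev. Modern Phys. \textbf{34} (1962).

\end{thebibliography}
\end{document}
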